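\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\cP{\mathcal{P}}
\newcommand\cT{\mathcal{T}}
\newcommand\norm[1]{\|#1\|}
\newcommand\opt[1]{#1^{\mathrm{opt}}}
\newcommand\itr[1]{{(#1)}}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\sign{sign}
\renewcommand\algorithmicrequire{\textbf{input}}
\renewcommand\algorithmicensure{\textbf{output}}

\title{Un-regularizing in one lemma: a short proof for\\ accelerated approximate proximal point}
\author{Claude}
\date{Autonomous unpublished manuscript}

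\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Frostig, Ge, Kakade, and Sidford that
reduces minimizing a $\mu$-strongly convex function to
$O(\sqrt{\lambda/\mu}\,\log(1/\epsilon))$ approximate minimizations of its
$\lambda$-regularizations. The proof consists of two applications of the
definition of strong convexity and one identity between squared norms. It needs
no estimate sequence, no schedule of errors, and no separate analysis of warm
starts. It also asks less of the inner minimizer, which must reduce its error by
a factor of order $\lambda/\mu$ in place of $(\lambda/\mu)^{3/2}$.
\end{abstract}

\section{Introduction}

Training a linear predictor on data $a_1,\dots,a_n\in\R^d$ with convex losses
$\phi_i:\R\to\R$ amounts to the \emph{empirical risk minimization} (ERM) problem
\begin{equation}\label{eq:erm}
\min_{x\in\R^d}F(x),\qquad F(x)=\sum_{i=1}^n\phi_i(a_i^\top x).
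\end{equation}
Iterative methods for such problems run faster when a term
$\frac\lambda2\norm{x-s}^2$ is added to the objective, but that term moves the
minimizer. \citet{frostig}, and independently \citet{catalyst15}, showed that
one can keep the speed and remove the bias by solving a short sequence of
regularized problems whose centers $s$ move with momentum. The reduction is
known as the accelerated approximate proximal point algorithm (Accelerated
APPA), or Catalyst. It applies to every strongly convex function, smooth or not.

Existing analyses of this reduction have two parts:
\begin{enumerate}
\item The outer loop converges quickly if each inner error is below some target.
\item Each inner problem starts close enough to its target that a fixed relative
reduction in error reaches it.
\end{enumerate}
We show that one computation does both jobs. The initial error of an inner
problem is at most the current error in $F$ plus a squared distance, and a
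multiple of that squared distance is exactly the slack in the usual potential
argument for acceleration. Keeping the slack proves the following form of the
main theorem of \citet{frostig}.

\begin{thm}[Accelerated APPA]\label{thm:main}
Let $F:\R^d\to\R$ be $\mu$-strongly convex and let $\lambda>0$. Suppose that,
for any center $s$ and any initial point, the error in minimizing
$F(x)+\frac\lambda2\norm{x-s}^2$ can be divided by $9(\lambda+\mu)/\mu$, in
expectation, in time $\cT$. Then from any $x_0$ and $c\ge1$ one can compute a
point $x_1$ with
\[
\E F(x_1)-\min F\le\frac1c\bigl(F(x_0)-\min F\bigr)
\]
in time $O\bigl(\cT\sqrt{\lceil\lambda/\mu\rceil}\,\log(2c)\bigr)$.
\end{thm}

The original theorem assumes $\lambda\ge2\mu$ and uses the inner factor
$4(\frac{2\lambda+\mu}\mu)^{3/2}$. That factor is at least
$8\frac{2\lambda+\mu}\mu\ge9\frac{\lambda+\mu}\mu$, so it suffices for
Theorem~\ref{thm:main}. We write $\log(2c)$ for $\log c$ only so that the bound
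remains meaningful as $c\to1$.

\subsection{Formal setup}\label{sec:setup}

Norms are Euclidean. A function $F:\R^d\to\R$ is \emph{$\mu$-strongly convex},
for $\mu>0$, if for all $p,q\in\R^d$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:sc}
F\bigl((1-\alpha)p+\alpha q\bigr)\le(1-\alpha)F(p)+\alpha F(q)
-\alpha(1-\alpha)\tfrac\mu2\norm{p-q}^2.
\end{equation}
Such a function has a unique minimizer $\opt x$. The \emph{inner problem} with
center $s$ is to minimize
\[
f_{s,\lambda}(x)=F(x)+\tfrac\lambda2\norm{x-s}^2,
\]
which is $(\lambda+\mu)$-strongly convex. The two minimum values are denoted
$\opt F$ and $\opt f_{s,\lambda}$, so that $\opt F\le\opt f_{s,\lambda}$.

\begin{defn}\label{def:oracle}
A \emph{primal $(\sigma,\lambda)$-oracle} $\cP$ takes a center $s$ and an
initial point $x$, and returns a possibly random point with
\begin{equation}\label{eq:oracle}
\E f_{s,\lambda}(\cP(s,x))-\opt f_{s,\lambda}
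\le\frac1\sigma\bigl(f_{s,\lambda}(x)-\opt f_{s,\lambda}\bigr).
\end{equation}
Each call uses fresh randomness and takes time $\cT_\cP$, which is $\Omega(d)$
since the output is a vector.
\end{defn}

\paragraph{The initial point}
\citet{frostig} write their hypothesis for $x=s$ only. Their analysis, however,
starts the oracle at the previous iterate, which differs from the center (see
the third lemma of their Section~3.2). Definition~\ref{def:oracle} is therefore
the hypothesis that their proof uses, and it is how
\citet[Section~4.3]{recapp} state their requirement. In
Section~\ref{sec:centered} we also prove the theorem exactly as printed, and we
show that at a fixed $\lambda$ the case $x=s$ alone is not enough for any
black-box proof.

\subsection{Earlier proofs and related work}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Analysis & Inner factor $\sigma$ & Oracle calls & Warm-start lemma\\ \hline\hline
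\citet{frostig} & $(\lambda/\mu)^{3/2}$ & $\sqrt{\lambda/\mu}\,\log(c\lambda/\mu)$ & needed\\
\citet{km} & $(\lambda/\mu)^{2}$ & $\sqrt{\lambda/\mu}\,\log(c\lambda/\mu)$ & needed\\
\textbf{This work} & $\lambda/\mu$ & $\sqrt{\lambda/\mu}\,\log c$ & none\\ \hline
\end{tabular}
\caption{What each argument yields from a primal oracle, up to constants, for
$\lambda\ge2\mu$ and $c\ge2$. In the first row the theorem is stated with
$\log c$, but the initial lower bound in its proof loses a factor of order
$\lambda/\mu$.}
\label{tab:proofs}
\end{table}

Table~\ref{tab:proofs} compares analyses that work from
Definition~\ref{def:oracle}.

\paragraph{Estimate sequences}
Acceleration of the proximal point method is due to \citet{guler}, building on
Nesterov's technique \citep[see][]{nesterov}. The proof of \citet{frostig} has
four lemmas. They extract a quadratic lower bound on $F$ from an inexact step,
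merge these bounds across iterations, control the warm start, and construct the
first bound. \citet{catalyst15} also use an estimate sequence, together with a
prescribed sequence of absolute errors.

\paragraph{Potential functions}
The closest proofs to ours, and the simplest earlier ones we know, are those of
\citet{catalyst18} and \citet{km}. The latter allows errors in expectation. It
bounds the outer error by a weighted sum of all past inner errors
(Proposition~4), bounds the warm start through the previous inner error and
three previous iterates (Proposition~5), and then feeds the first bound into the
second along a geometric schedule. Our argument has no counterpart to the sum,
the second proposition, or the schedule.

Several of our ingredients come from this earlier work. The iteration is that of
Catalyst with constant momentum. The potential and the comparison point $w$ are
standard for exact acceleration \citep[see][]{bansal,daspremont}.
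Inequality~\eqref{eq:after} is a form of the approximate sufficient descent
condition of \citet{catalyst18}; we read it off directly from \eqref{eq:sc},
without introducing the exact proximal point. Our contribution is the use of
the exact identity \eqref{eq:identity} to pay for the warm start, which turns
the whole analysis into a one-step contraction.

\paragraph{Other error criteria}
Potential arguments are also known when the inner minimizer promises something
other than \eqref{eq:oracle}: an error that is small relative to the step taken
\citep{ms,catalyst18,daspremont}, or a descent inequality like \eqref{eq:after}
itself \citep{lanli}. Meeting such a promise takes a further argument, which
typically uses smoothness. \citet{recapp} need only constant inner accuracy,
under a different criterion and with the help of multilevel Monte Carlo and
restarts. The general idea of charging inner errors to slack in a potential
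appears in their work and in that of \citet{ms}, with slack terms different from
ours.

\subsection{Paper organization}

Section~\ref{sec:accel} contains the entire proof of Theorem~\ref{thm:main}.
Section~\ref{sec:centered} and Appendix~\ref{sec:lower} treat oracles that can
only start at the center, and that proof does not depend on them.

\section{Accelerated APPA}\label{sec:accel}

Section~\ref{sec:algorithm} gives the algorithm and derives
Theorem~\ref{thm:main} from a contraction lemma. Section~\ref{sec:analysis}
proves the lemma.

\subsection{Algorithm}\label{sec:algorithm}

\begin{algorithm}[H]
\begin{algorithmic}
\REQUIRE $x^\itr0\in\R^d$, $\mu>0$, $\lambda>0$
\REQUIRE primal $(9/\theta^2,\lambda)$-oracle $\cP$, where $\theta=\sqrt{\mu/(\lambda+\mu)}$
\STATE $v^\itr0\gets x^\itr0$
\FOR{$t=0,\dots,T-1$}
\STATE $y^\itr t\gets(x^\itr t+\theta v^\itr t)/(1+\theta)$
\STATE $x^\itr{t+1}\gets\cP(y^\itr t,x^\itr t)$
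\STATE $v^\itr{t+1}\gets x^\itr t+(x^\itr{t+1}-x^\itr t)/\theta$
\ENDFOR
\ENSURE $x^\itr T$
\end{algorithmic}
\caption{Accelerated APPA with constant momentum}\label{alg:main}
\end{algorithm}

We measure the progress of Algorithm~\ref{alg:main} by
\[
\Phi(x,v)=F(x)-\opt F+\tfrac\mu2\norm{v-\opt x}^2.
\]

\begin{lem}[Contraction]\label{lem:contract}
Fix $x,v\in\R^d$ and let $y=(x+\theta v)/(1+\theta)$. Let $x^+$ be a random
point with
\begin{equation}\label{eq:inner}
\E f_{y,\lambda}(x^+)-\opt f_{y,\lambda}
\le(\theta/3)^2\bigl(f_{y,\lambda}(x)-\opt F\bigr),
\end{equation}
and let $v^+=x+(x^+-x)/\theta$. Then $\E\,\Phi(x^+,v^+)\le(1-\theta/3)\,\Phi(x,v)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} from $x_0$. Since $\opt F\le\opt f_{y,\lambda}$,
every oracle call satisfies \eqref{eq:inner}, conditionally on the past. Strong
convexity gives $\frac\mu2\norm{x_0-\opt x}^2\le F(x_0)-\opt F$, so
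\[
\E F(x^\itr T)-\opt F\le(1-\theta/3)^T\,\Phi(x_0,x_0)
\le2e^{-\theta T/3}\bigl(F(x_0)-\opt F\bigr).
\]
Take $T=\lceil3\sqrt{1+\lambda/\mu}\,\log(2c)\rceil$.
\end{proof}

The accelerated running time for ERM follows as in \citet{frostig}.

\begin{cor}\label{cor:erm}
In \eqref{eq:erm}, let each $\phi_i$ be $L$-smooth, let $\norm{a_i}\le R$, let
$F$ be $\mu$-strongly convex, and put $\kappa=\lceil LR^2/\mu\rceil$. Then the
expected error can be divided by $c$ in time
$O(nd\sqrt\kappa\,\log(2\kappa)\log(2c))$.
\end{cor}

\begin{proof}
On an $m$-strongly convex average of $n$ convex $\ell$-smooth functions, SVRG
halves the expected error from any initial point in $O(n+\ell/m)$ component
gradient computations \citep[Theorem~1]{svrg}. For $\lambda=LR^2$, the function
$f_{s,\lambda}$ is such an average with $\ell/m\le n+1$. So SVRG is a primal
$(\sigma,\lambda)$-oracle with $\cT_\cP=O(nd\log(2\sigma))$, and
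Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Analysis}\label{sec:analysis}

We compare both potentials with the value of the inner objective at the point
$w$ that lies a fraction $\theta$ of the way from $x$ to $\opt x$.

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Translate so that $\opt x=0$ and $\opt F=0$. Write $f=f_{y,\lambda}$,
$w=(1-\theta)x$, and $\tau=\theta/3$.

\emph{The new potential.}
Since $x^+-w=\theta v^+$ and $(\lambda+\mu)\theta^2=\mu$, strong convexity of
$f$ gives
\[
\opt f\le f\bigl((1-\tau)x^++\tau w\bigr)
\le f(x^+)+\tau f(w)-\tau\Bigl[f(x^+)+(1-\tau)\tfrac\mu2\norm{v^+}^2\Bigr].
\]
The bracket is at least $(1-\tau)\Phi(x^+,v^+)$, because $f\ge F\ge0$. Take
expectations, use $\E f(x^+)-\opt f\le\tau^2f(x)$, and divide by $\tau$:
\begin{equation}\label{eq:after}
(1-\tau)\,\E\,\Phi(x^+,v^+)\le f(w)+\tau f(x).
\end{equation}

\emph{The old potential.}
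We have $y-w=\frac\theta{1+\theta}(v+\theta x)$ and
$y-x=\frac\theta{1+\theta}(v-x)$. The cross terms in the following sum therefore
cancel, and $\lambda\theta^2=\mu(1-\theta^2)$ gives
\begin{equation}\label{eq:identity}
\tfrac\lambda2\norm{y-w}^2+\theta\,\tfrac\lambda2\norm{y-x}^2
=(1-\theta)\Bigl(\tfrac\mu2\norm v^2+\theta\,\tfrac\mu2\norm x^2\Bigr).
\end{equation}
Strong convexity of $F$ between $x$ and $0$ gives
$F(w)\le(1-\theta)\bigl(F(x)-\theta\frac\mu2\norm x^2\bigr)$. Adding this to
\eqref{eq:identity} and using $\tau\le\theta$, we obtain
\[
f(w)+\tau f(x)\le(1-\theta)\,\Phi(x,v)+\tau F(x)\le(1-2\tau)\,\Phi(x,v).
\]
Since $1-2\tau\le(1-\tau)^2$, the lemma follows from \eqref{eq:after}.
\end{proof}

\section{Centered oracles}\label{sec:centered}

A \emph{centered $(\sigma,\lambda)$-oracle} is one that accepts only $x=s$ in
Definition~\ref{def:oracle}. This section accounts for the versions of the
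theorem that assume only such an oracle.

\subsection{The statement as printed}

Read literally, the theorem in the introduction of \citet{frostig} assumes a
centered guarantee for \emph{every} $\lambda>0$, at a cost that does not depend
on $\lambda$, and with $F$ in place of $f_{s,\lambda}$ at the output. That
version needs no acceleration, since one may choose $\lambda=\mu$. It is the
case $\sigma=4(\frac{2\lambda+\mu}\mu)^{3/2}$ of the next proposition, whose
proof is their argument for unaccelerated APPA.

\begin{prop}
Let $F$ be $\mu$-strongly convex and let $\sigma\ge2$. Suppose that from any $s$
one can compute, in time $\cT_\sigma$, a point $s^+$ with
$\E F(s^+)-\opt f_{s,\mu}\le(F(s)-\opt f_{s,\mu})/\sigma$. Then the expected
error in $F$ can be divided by $c$ in time $O(\cT_\sigma\log(2c))$.
\end{prop}

\begin{proof}
Assume $\opt x=0$ and $\opt F=0$. By \eqref{eq:sc},
$\opt f_{s,\mu}\le F(s/2)+\frac\mu8\norm s^2\le\frac12F(s)$. Hence
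$\E F(s^+)\le\frac12(\opt f_{s,\mu}+F(s))\le\frac34F(s)$, and we iterate.
\end{proof}

\subsection{A fixed regularization parameter}

In applications the cost of the oracle grows as $\lambda$ shrinks, so $\lambda$
should be regarded as fixed. For smooth $F$, Lemma~\ref{lem:contract} then
covers centered oracles as well.

\begin{prop}\label{prop:smooth}
If $F$ is also $\beta$-smooth, the conclusion of Theorem~\ref{thm:main} holds
given a centered $\bigl(9(1+\lambda/\mu)(1+\beta/\lambda),\lambda\bigr)$-oracle
that runs in time $\cT$.
\end{prop}

\begin{proof}
Assume $\opt F=0$. Smoothness gives $\norm{\nabla F(x)}^2\le2\beta F(x)$ and,
with Young's inequality,
\[
f_{y,\lambda}(y)=F(y)\le F(x)+\tfrac1{2\lambda}\norm{\nabla F(x)}^2
+\tfrac{\lambda+\beta}2\norm{y-x}^2\le(1+\beta/\lambda)\,f_{y,\lambda}(x).
\]
So $x^+=\cP(y,y)$ satisfies \eqref{eq:inner}, which is all that the proof of
Theorem~\ref{thm:main} uses.
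\end{proof}

In Corollary~\ref{cor:erm} we have $\beta/\lambda\le n$, so the extra accuracy
costs only a logarithmic factor. For general $F$, no inner factor depending only
on $\lambda$ and $\mu$ allows a centered oracle to be accelerated.

\begin{prop}\label{prop:lower}
Let $N\ge3$ be an integer, let $\mu=1$ and $\lambda=2N$, and let $\sigma\ge1$.
Consider a possibly randomized algorithm that accesses $F$ only through at most
$N/3-1$ calls to a centered $(\sigma,\lambda)$-oracle. There are a
$\mu$-strongly convex $F:\R^{N+1}\to\R$ and such an oracle for which its output
$\hat x$ satisfies $\E F(\hat x)-\opt F\ge\frac18(F(0)-\opt F)$.
\end{prop}

The proof is in Appendix~\ref{sec:lower}.

\appendix

\section{Lower bound for centered oracles}\label{sec:lower}

We hide a thin convex set and penalize the distance to it. Away from the set,
the initial error is so large that a centered oracle need not reveal anything.
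Near the set, a call reveals only a constant number of bits. \citet{garber} also
uses a hidden convex hull to rule out acceleration, for a different weakening of
the proximal oracle.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{The functions.}
Write points as $(r,z)$ with $r\in\R$ and $z=(z_0,\dots,z_{N-1})$. We will
choose $\eta\in(0,1]$ small and then $K$ large, both depending only on $N$ and
$\sigma$. For $b\in\{\pm1\}^N$, let $C$ be the convex hull of the curve
\[
\gamma(r)=\Bigl(r,\ \bigl(\eta\,b_i\max\{r-i,0\}\bigr)_{0\le i<N}\Bigr),
\qquad 0\le r\le2N.
\]
With $a=(2N,0)$, define the $1$-strongly convex functions
\[
G(x)=\tfrac12\norm{x-a}^2,\qquad F(x)=G(x)+K\dist(x,C)^2.
\]
Then $F(0)=2N^2$, and $0\le\opt F\le G(\gamma(2N))\le N^2/8$ for small $\eta$.

Call $y=(r,z)$ \emph{near} if $\dist(y,C)<\eta/2$, and \emph{winning} if it is
near and $r>N$. Points of $C$ satisfy $r\ge0$, $\norm z=O_N(\eta)$, and
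$b_iz_i\ge\eta(r-i)$. Hence near points satisfy $r>-1$, $\norm z=O_N(\eta)$, and
$b_iz_i>\eta(r-1-i)$. In particular, for a near point,
\begin{equation}\label{eq:signs}
b_i=\sign z_i\quad\text{whenever } i\le r-1.
\end{equation}
So any given point is winning for at most one $b$.

\emph{The oracle.}
An answer $p$ to the query $y=(r,z)$ is valid if
$f_{y,\lambda}(p)\le(1-\frac1\sigma)\opt f_{y,\lambda}+\frac1\sigma F(y)$.
\begin{enumerate}
\item If $y$ is not near, answer $0$. Since $C$ is bounded, for large $K$ all
such $y$ satisfy
\[
f_{y,\lambda}(0)=2N^2+N\norm y^2\le\tfrac1\sigma K\dist(y,C)^2\le\tfrac1\sigma F(y).
\]
So the answer is valid, and moreover $F(y)\ge2N^2$.

\item If $y$ is near and $r\le N$, let $q=(a+2Ny)/(2N+1)$ be the minimizer of
the quadratic $G+N\norm{\cdot-y}^2$, and let $m$ be its minimum value. The first
coordinate of $q$ is $r'=\frac{2N}{2N+1}(r+1)\in(0,r+1)$. Answer $\gamma(r')$.
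This point lies in $C$ and within $O_N(\eta)$ of $q$, so
$f_{y,\lambda}(\gamma(r'))=m+O_N(\eta^2)$, whatever $K$ is. On the other hand,
\[
G(y)-m=\frac{\norm{y-a}^2}{4N+2}\ge\frac{N^2}{4N+2}.
\]
For small $\eta$ it follows that
$f_{y,\lambda}(\gamma(r'))\le(1-\frac1\sigma)m+\frac1\sigma G(y)$. The answer is
valid because $G\le F$ and $m\le\opt f_{y,\lambda}$. Moreover
$F(y)\ge G(y)\ge N^2/2$.

\item If $y$ is winning, answer with the exact minimizer of $f_{y,\lambda}$.
\end{enumerate}

\emph{Counting.}
The answer in case~2 involves only the signs $b_i$ with $i<r+1$, and by
\eqref{eq:signs} the query determines all but at most two of these. So a fixed
query has at most five possible answers, over all $b$ for which it is not
winning.

Fix the randomness of an algorithm that makes at most $T\le N/3-1$ calls, and
treat its output as one more query. Its first winning query, if there is one, is
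determined by the preceding answers. That query therefore belongs to a set,
independent of $b$, of at most $1+5+\dots+5^T\le5^{N/3}/4\le2^N/4$ points, each
winning for at most one $b$. For uniformly random $b$, the output thus wins with
probability at most $1/4$. Every point that is not winning has $F\ge N^2/2$, so
on average over $b$ and the algorithm's randomness,
\[
\E\bigl[F(\hat x)-\opt F\bigr]\ge\frac34\cdot\frac{N^2}2-\frac{N^2}8
=\frac{N^2}4=\frac{F(0)}8.
\]
Some $b$ attains at least this average, and $\opt F\ge0$ completes the proof.
\end{proof}

\end{document}
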